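\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Subsumption Boundary\\ for Monotone Temporal Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned monotone recurrent channel summarizes an exposure history by a discounted sum
$\sum_t \alpha^{T-t} g(x_t)$. The central mathematical result of \citet{tan2026a} is a
boundary: on finite samples, such sums reproduce the rankings of cumulative statistics, the
last value, the maximum, and the minimum, but cannot always reproduce those of an early window
or the longest run. We give a shorter proof. The original reaches its targets through limits in
the decay and in three auxiliary families of transforms. Ours ranks each of those targets
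exactly at $\alpha=0$ or $\alpha=1$ and then moves $\alpha$ once. A single identity gives both
impossibility statements. The argument also removes a restriction on the breach count and allows
tied targets. A four-sequence example then answers a question left open in that paper: the
trailing-window mean is outside the boundary, as is the trailing-window maximum. We also prove
the paper's monotonicity theorem directly from one formula, by a standard method for which we
claim no novelty.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A credit score built from a history of exposures is often required never to fall when one of
those exposures rises. Hand-crafted summaries such as totals, peaks, and counts of limit breaches
meet this requirement. So does the recurrent model of \citet{tan2026a}, whose state pairs an
exponentially weighted moving average (EWMA) with a high-water mark (HWM), each applied to a
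learned transform of the input. Since both approaches obey the constraint, the question that
separates them is which hand-crafted summaries the learned EWMA channel can replace.

That paper proves two principal statements about the model. The \emph{monotonicity guarantee}
(its Theorem~1) says that the score respects the constraint. The \emph{subsumption boundary} (its
Proposition~2, Appendix~B) determines, for a list of standard statistics, whether the EWMA channel
can reproduce their rankings. Tan presents the boundary as the central finding and the
architecture as the means of measuring it. We accordingly take the boundary as the main theorem,
and we prove both statements from the definitions.

The simplification comes from the order of the steps. If the decay is sent to an endpoint
\emph{before} the transform is chosen, the discount weights disappear. Four of the targets then
equal the resulting sum. The two extremes need only a transform that grows by a factor greater
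than $T$ from each observed value to the next.

\paragraph{Contributions.}
\begin{itemize}
  \item \textbf{A shorter proof of the boundary} (Theorem~\ref{thm:boundary}). All six parts
  follow from one continuity observation, one staircase function, and one identity. No transform
  is approximated, and the breach count no longer needs inputs that avoid its threshold.
  \item \textbf{The trailing windows} (Proposition~\ref{prop:windows}). For every window length
  $1<w<T$, there are four sequences that no EWMA channel ranks as the window mean or the window
  maximum does.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:related} credits the ideas we use. Section~\ref{sec:setup} defines the model and
proves the guarantee. Section~\ref{sec:closure} proves the boundary and settles the windows.
Section~\ref{sec:discussion} compares the proofs and states their limits.

\section{Related Work}
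\label{sec:related}

\subsection{Monotone recurrent models}

Order preservation by systems with inputs, and by their cascades, is classical
\citep{angeli2003}. \citet{tan2026a} obtains the guarantee from two inductive lemmas, one for each
state. The companion study \citep{tan2026b} repeats that proof and treats gated variants by
unrolling their recurrences. Unrolling is also what we do in Section~\ref{sec:guarantee}.

The only earlier proof of the boundary that we know is in \citet[Appendix~B]{tan2026a}. We keep
two of its ideas: a finite strict ranking survives a small perturbation, and the last time step
carries the largest weight.

\subsection{Additive encodings of maxima and minima}

On a finite scale, a sum of sufficiently fast-growing utilities refines the ordering by the
maximum, and dually for the minimum. This is the familiar additive encoding of the leximax and
leximin orders. See \citet{moulin1988} for the leximin order and \citet{fargier2005} for the use of
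such encodings in qualitative decision theory. Our staircase is this known device.

\subsection{Discounted utility}

With time reversed, the EWMA channel is a discounted utility. Treating a discounted sum as a
polynomial in the discount factor is standard \citep[see, e.g.,][]{foster2003}. So is
\emph{stationarity}, the property that delaying two outcomes equally leaves their comparison
unchanged \citep{koopmans1960,fishburn1982}. Our window example is built to conflict with this
property.

\paragraph{Positioning.}
The tools above are old. What we add is their arrangement into a shorter proof of Tan's boundary,
and the resolution of the window case. The citations give credit only; no proof below relies on a
cited result.

\section{Monotone Exposure Scoring: Problem and Guarantee}
\label{sec:setup}

\subsection{Problem setup}

Fix a horizon $T\ge1$. A \emph{sequence} is a point $x=(x_1,\dots,x_T)\in\mathbb{R}_{\ge0}^T$, and
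$x\preceq y$ means that $x_t\le y_t$ for all $t$. A \emph{transform} is any non-decreasing function
$\mathbb{R}_{\ge0}\to\mathbb{R}$. Given transforms $g_1,g_2$, a decay $\alpha\in(0,1)$, fixed
initial states $e_0,m_0$, and a head $F:\mathbb{R}^2\to\mathbb{R}$, the model is
\[
  e_t=\alpha e_{t-1}+g_1(x_t),\qquad
  m_t=\max\{m_{t-1},\,g_2(x_t)\},\qquad
  f(x)=F(e_T,m_T).
\]

\subsection{Monotonicity guarantee}
\label{sec:guarantee}

\begin{theorem}[Monotonicity; Tan's Theorem 1]
\label{thm:score}
If $F$ is non-decreasing in each argument, then $x\preceq y$ implies $f(x)\le f(y)$.
\end{theorem}

\begin{proof}
Written out, the score is
\[
  f(x)=F\Big(\alpha^Te_0+\sum_{t=1}^T\alpha^{T-t}g_1(x_t),\;
             \max\{m_0,g_2(x_1),\dots,g_2(x_T)\}\Big).
\]
Replacing $x$ by $y$ lowers no term of the sum or of the maximum, so it does not lower $f$.
\end{proof}

\section{The Separable Family and Its Rank Closure}
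\label{sec:closure}

\subsection{The family and the target statistics}

For a transform $g$, put
\[
  A_{\alpha,g}(x)=g(x_T)+\alpha\,g(x_{T-1})+\dots+\alpha^{T-1}g(x_1).
\]
The \emph{separable family} $\mathcal{S}$ consists of these functions with $0<\alpha<1$. Following
\citet{tan2026a}, a statistic $S:\mathbb{R}_{\ge0}^T\to\mathbb{R}$ is in the \emph{rank closure} of
$\mathcal{S}$ if each finite set $X$ of sequences on which $S$ is injective is put in the same order
by some $A_{\alpha,g}\in\mathcal{S}$. That is,
\begin{equation}
\label{eq:rank}
  S(x)<S(y)\;\Longrightarrow\;A_{\alpha,g}(x)<A_{\alpha,g}(y)
  \qquad\text{for all }x,y\in X.
\end{equation}

Fix a threshold $\tau\ge0$. The \emph{cumulative sum}, \emph{cumulative excess}, and \emph{breach
count} are $\sum_t x_t$, $\sum_t(x_t-\tau)^+$, and $\sum_t\mathbf{1}[x_t>\tau]$. The \emph{longest
run} $R(x)$ is the largest number of consecutive entries of $x$ that exceed $\tau$. An
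\emph{early-window EWMA} is $E(x)=\sum_{t\le t_0}\beta^{t_0-t}\phi(x_t)$, where $1\le t_0<T$,
$0<\beta<1$, and $\phi$ is a non-constant transform.

\subsection{The subsumption boundary}

\begin{theorem}[Subsumption boundary; Tan's Proposition 2]
\label{thm:boundary}
\leavevmode
\begin{enumerate}
  \item[(i)] Every EWMA, plain or transformed, belongs to $\mathcal{S}$.
  \item[(ii)] The rank closure contains the last value $x_T$, the cumulative sum, the cumulative
  excess, and the breach count.
  \item[(iii)] It contains the high-water mark $\max x=\max_t x_t$.
  \item[(iv)] It contains the low-water mark $\min x=\min_t x_t$.
  \item[(v)] It contains no early-window EWMA.
  \item[(vi)] If $T\ge3$, it does not contain the longest run.
\end{enumerate}
In (ii)--(iv), some member of $\mathcal{S}$ satisfies \eqref{eq:rank} even if $S$ has ties on the
finite set $X$.
\end{theorem}

\begin{proof}
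Part (i) is the definition of $\mathcal{S}$.

\smallskip
\emph{Parts (ii)--(iv).} Fix a finite $X$. For a given $g$, condition \eqref{eq:rank} is a finite
list of strict inequalities between polynomials in $\alpha$. If it holds at $\alpha=0$ or
$\alpha=1$, it holds at some nearby $\alpha\in(0,1)$. We may therefore use the endpoints.

This gives (ii): the last value is $A_{0,g}$ with $g(a)=a$, and the other three statistics are
$A_{1,g}$ with $g(a)=a$, $(a-\tau)^+$, and $\mathbf{1}[a>\tau]$.

For the extremes, let $V$ be the finite set of entries of the sequences in $X$, and take the
staircase $g(a)=(T+1)^{|V\cap[0,a]|}$. It is positive and non-decreasing, and $T\,g(a)<g(b)$
whenever $a<b$ are in $V$. So for $x,y\in X$,
\begin{align*}
  \max x<\max y&\;\Longrightarrow\;
    \sum_t g(x_t)\le T\,g(\max x)<g(\max y)\le\sum_t g(y_t),\\
  \min x<\min y&\;\Longrightarrow\;
    \sum_t\frac1{g(y_t)}\le\frac{T}{g(\min y)}<\frac1{g(\min x)}\le\sum_t\frac1{g(x_t)}.
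\end{align*}
At $\alpha=1$, the transform $g$ thus gives (iii), and the transform $-1/g$ gives (iv).

\smallskip
\emph{Parts (v)--(vi).} Let $z^j$ be the sequence with $0$ at time $j$ and a value $H>0$ at all
other times. For any member of $\mathcal{S}$,
\[
  A_{\alpha,g}(z^j)-A_{\alpha,g}(z^T)=(1-\alpha^{T-j})\big(g(H)-g(0)\big)\ge0,
\]
so no member ranks any $z^j$ strictly below $z^T$. Both targets do. Choosing $H$ with
$\phi(H)>\phi(0)$ gives $E(z^1)<E(z^T)$, and choosing $H>\tau$ gives $R(z^2)=T-2<T-1=R(z^T)$.
\end{proof}

\paragraph{Regularity of the transforms.}
The definition of $\mathcal{S}$ allows jumps and negative values, but the result does not depend on
them. Only the values of $g$ on $V$ enter \eqref{eq:rank}, and adding a constant to $g$ changes no
comparison. Interpolating linearly between the points of $V$, extending by constants, and shifting
upward gives a bounded, continuous, non-negative transform with the same ranking of $X$.

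\paragraph{The minimum is not a member.}
Tan also shows, by an alternating sum over four sequences, that the minimum is not itself in
$\mathcal{S}$ (for $T\ge2$). This too has a shorter proof. A member equal to the minimum would
vanish on $(0,\dots,0,a)$ for every $a$. Its transform would then be constant, and so would the
member.

\subsection{Trailing windows}

The trailing-window mean and maximum of length $w$ are the mean and maximum of
$x_{T-w+1},\dots,x_T$. For $w=1$ and $w=T$, both are in the rank closure by
Theorem~\ref{thm:boundary}. For the remaining lengths, \citet[Appendix~B]{tan2026a} shows that the
mean is not a member of $\mathcal{S}$ and leaves open whether it is in the rank closure.

\begin{proposition}[Proper windows are outside the rank closure]
\label{prop:windows}
If $1<w<T$, the rank closure of $\mathcal{S}$ contains neither the trailing-window mean nor the
trailing-window maximum of length $w$.
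\end{proposition}

\begin{proof}
Write $[a]_k$ for the sequence with $a$ at time $T-k$ and zeros elsewhere. On the four sequences
\[
  [3]_w,\qquad[1]_{w-1},\qquad[2]_0,\qquad[3]_1,
\]
the window maximum and $w$ times the window mean both take the values $0,1,2,3$. Suppose that
$A_{\alpha,g}\in\mathcal{S}$ orders them in the same way. Subtracting a constant from $g$, assume
$g(0)=0$, so that $A_{\alpha,g}([a]_k)=\alpha^kg(a)$. The first two sequences give
$\alpha g(3)<g(1)$, and the last two give $g(2)<\alpha g(3)$. Hence $g(2)<g(1)$, although $g$ is
non-decreasing.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What has become simpler.}
Table~\ref{tab:comparison} compares the two proofs of the boundary. The sigmoid, power, and
reciprocal-power families are gone, together with their limits and the estimates involving discount
weights. The two exceptions they created are gone as well: entries equal to $\tau$, which the
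original statement excludes for the breach count, and the zero sequence, which the original proof
treats separately for the maximum. The only analytic fact still used is that polynomials are
continuous. In (v)--(vi) the gain is smaller, since the reason is Tan's and we only merge two
computations.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:boundary}. In the right column, the first
four rows share one continuity step.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Target & \citet{tan2026a} & This paper\\
\midrule
Last value, sum, excess & limits in $\alpha$, minimum-gap argument & equality at an endpoint\\
Breach count & sigmoids, margin from $\tau$, two limits & equality at an endpoint\\
Maximum & $x^p$, weighted bounds, $p\to\infty$, zero case & staircase $g$\\
Minimum & $c^{-p}-(x+c)^{-p}$, weighted bounds, $p\to\infty$ & $-1/g$\\
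Early window, longest run & two constructions, two computations & one identity\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The guarantee.}
Our proof of Theorem~\ref{thm:score} replaces two inductive lemmas by the closed form of the score.
It is shorter than the original, but that proof was already elementary, and closed forms of this
kind appear in \citet{tan2026b}. We do not claim to improve on the standard unrolling argument. Our
claim of a simpler proof than those previously known concerns Theorem~\ref{thm:boundary}.

\paragraph{What the rank closure does not measure.}
The positive results let the decay and the transform depend on the sample, and they say nothing
about what training will find. The negative results concern a single channel and exact agreement on
every finite set. Proposition~\ref{prop:windows} thus shows that no choice of parameters makes one
channel rank all sequences as a proper window does. It does not predict the rank correlations that
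Tan measures, which depend on the distribution of the exposures.

\section{Conclusion}

The subsumption boundary needs no approximation of transforms. Every statistic in parts
(ii)--(iv) is ranked exactly at an endpoint of the decay interval, and a finite strict ranking
persists just inside that interval. The early window and the longest run fail because a single zero
lowers a discounted sum most when it comes last. Proper trailing windows fail too, because one decay
cannot produce both a sharp drop at the edge of the window and equal weights inside it.

\end{document}
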